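\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The sharp threshold for global convergence of\\ Negative Correlation Extreme Learning Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative Correlation Extreme Learning Machine (NCELM) trains an ensemble by a fixed-point iteration: every base learner is refitted with a penalty, of weight $\lambda$, on its correlation with the previous output of the ensemble. An earlier study proposed an implicit bound on $\lambda$ under which this update should be a contraction, and argued that the bound can be lifted during training.

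This paper determines the sharp condition. Let $C$ be the regularization parameter, $Y$ the target vector, $p<1$ the largest eigenvalue of the hat matrices of the base learners, and $\kappa=\lambda p^3\|Y\|^2/C$. If $\kappa\le4$, NCELM converges to a unique fixed point from every initial point, for any number of learners and any hidden layers. In particular, $\lambda\le 4C/N$ always suffices for $N$ training patterns. The convergence is geometric for $\kappa<4$, and the worst-case error after $r$ steps has order $r^{-1/2}$ for $\kappa=4$. The constant is optimal: for every $\kappa>4$ the algorithm can approach a cycle of period two, and every ensemble that fits the targets closely enough has only unstable fixed points. The update of the ensemble output can fail to be a Euclidean contraction as soon as $\kappa\ge64/27$, so the proof uses a quartic Lyapunov function instead of the Banach theorem. A damped update is shown to converge for all $\kappa<2048/27$.
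\end{abstract}

\section{Introduction}
\label{sec:intro}

Extreme Learning Machine (ELM) \cite{Huang2012} draws the hidden layer of a neural network at random and fits only the output weights, by ridge regression. Each model costs one linear solve, which makes ELM a convenient base learner for ensembles.

Negative Correlation Learning \cite{Liu1999,Chen2009} makes the members of an ensemble diverse through a penalty in their loss functions. For the classical penalty, Brown, Wyatt and Ti\v{n}o \cite{Brown2005} bounded the admissible diversity parameter by studying the Hessian, and Reeve and Brown \cite{Reeve2018} related this parameter to the degrees of freedom of the ensemble. That penalty is quadratic in the outputs. Negative Correlation Extreme Learning Machine (NCELM) \cite{Perales2020} penalizes instead the squared inner product between a learner and the ensemble. This term is quartic, so those analyses do not apply. The model is trained by freezing the ensemble output, refitting all the learners, and repeating.

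The closest earlier work, and the only convergence analysis of this iteration known to us, is by Perales-Gonz\'alez \cite{Perales2021}. The view of training as a fixed-point problem, and the use of the Woodbury identity to study it, are taken from that paper. Its main result states that the update is a contraction when $\lambda$ is below a certain bound, and its discussion concludes that any $\lambda$ can eventually be used. The bound is implicit in $\lambda$ and depends on the two points being compared, so it does not give a uniform contraction constant. Its derivation also uses $\|A^{-1}\|\le1/\|A\|$, whereas the inequality valid in general is the reverse one. No estimate from \cite{Perales2021} is used here, and the conclusion about arbitrary $\lambda$ turns out to be false.

The present paper replaces that bound by the condition $\kappa\le4$, which is explicit, can be checked before training, and has the best possible constant. The number $4$ comes from the scalar recursion $t\mapsto\sqrt\kappa/(1+t^2)$, whose fixed point loses stability at $\kappa=4$. For scalar maps, it is a familiar phenomenon that local stability implies global stability; see Cull \cite{Cull2005}. The difficulty is to show that no ensemble, in any dimension and with hat matrices that need not commute, fails earlier than the scalar map. This is done with one inequality that eliminates the hidden layers, followed by a Lyapunov function built for that inequality.

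Section~\ref{sec:ncelm} recalls the model. Section~\ref{sec:convergence} states and proves the convergence theorem. Section~\ref{sec:discussion} proves its sharpness, and treats contraction, damping and examples. Section~\ref{sec:conclusions} concludes.

\section{The NCELM model and its formulation}
\label{sec:ncelm}

\subsection{The base learners}

Consider $N$ training patterns with 1-of-$J$ encoded labels. The $J$ outputs are trained independently, so one class $j$ is fixed and its index is omitted. Its target vector is $Y\in\R^N$, and $\|Y\|^2=N_j$ is the number of patterns in the class. The proofs hold for any real vector $Y$. Norms are Euclidean for vectors and spectral for matrices, and a prime denotes transposition.

There are $S$ base learners. Learner $s$ has a hidden layer matrix $H_s\in\R^{N\times D}$, on which no assumption is made. Given $C>0$, the ELM weights minimize $\|\beta\|^2+C\|H_s\beta-Y\|^2$, and the fitted values are $P_sY$, where
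\[
P_s=H_s\Big(\frac IC+H_s'H_s\Big)^{-1}H_s'
\]
is the hat matrix. It is symmetric and positive semidefinite. Put
\[
p=\max_s\|P_s\|=\max_s\frac{C\|H_s\|^2}{1+C\|H_s\|^2}<1 .
\]
The trivial cases $p=0$ and $Y=0$, in which all fitted weights vanish, are excluded.

\subsection{The ensemble iteration}

Write $\E$ for the average $\frac1S\sum_{s=1}^S$. The weights $B=(\beta_1,\dots,\beta_S)$ give the ensemble output $F_B=\E H_s\beta_s$. For $\lambda>0$, NCELM replaces each $\beta_s$ by the minimizer of
\[
\|\beta\|^2+C\|H_s\beta-Y\|^2+\lambda\ip{H_s\beta}{F_B}^2 ,
\]
which is
\begin{equation}\label{eq:T}
T_s(B)=\Big(\frac IC+H_s'H_s+\frac\lambda C H_s'F_BF_B'H_s\Big)^{-1}H_s'Y .
\end{equation}
With $T=(T_1,\dots,T_S)$, training is the sequence $B_{(r+1)}=T(B_{(r)})$, whose outputs are denoted by $F_{(r)}$. The standard initial point is $B_{(0)}=0$.

\section{The sharp condition for the convergence of NCELM}
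\label{sec:convergence}

\subsection{Global convergence theorem}

The condition involves the single number
\[
\kappa=\frac{\lambda\,p^3\,\|Y\|^2}{C}.
\]

\begin{theorem}\label{thm:main}
If $\kappa\le4$, then $T$ has exactly one fixed point $B^*$, and $B_{(r)}\to B^*$ for every $B_{(0)}$. With $F^*=F_{B^*}$,
\begin{equation}\label{eq:rate}
\|F_{(r)}-F^*\|^2\le 6\|Y\|^2\Big(1+\frac{4-\kappa}{192}\Big)^{-(r-1)},\qquad r\ge1 .
\end{equation}
If $\kappa=4$, then $\|F_{(r)}-F^*\|=O(r^{-1/2})$. The weights converge at the same rates, up to constant factors. In particular, NCELM converges geometrically for all hidden layers whenever $\lambda\le4C/N_j$.
\end{theorem}

\subsection{Reformulation of NCELM as a map on the ensemble output}

Introduce the normalized quantities
\[
x=\sqrt{\lambda p/C}\;F_B,\qquad y=\sqrt{\lambda p^3/C}\;Y,\qquad Q_s=P_s/p .
\]
Then $\|y\|^2=\kappa$ and $0\preceq Q_s\preceq I$. Consequently
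\begin{equation}\label{eq:firm}
\|Q_sa\|^2\le\ip{a}{Q_sa}\qquad\text{for all }a\in\R^N .
\end{equation}
For given $x,a\in\R^N$, consider the equation
\begin{equation}\label{eq:implicit}
v=Q_s\big(a-\ip xv\,x\big).
\end{equation}
Its inner product with $x$ gives $\ip xv=\ip x{Q_sa}/(1+\ip x{Q_sx})$. Its unique solution is therefore given by the Sherman--Morrison formula
\[
v=M_s(x)a,\qquad M_s(x)=Q_s-\frac{Q_sxx'Q_s}{1+\ip x{Q_sx}} .
\]
By \eqref{eq:firm} and \eqref{eq:implicit}, this solution satisfies
\begin{equation}\label{eq:energy}
\|v\|^2+\ip xv^2\le\ip av .
\end{equation}
In particular, the symmetric matrix $M_s(x)$ has norm at most $1$.

Eq.~\eqref{eq:T} implies that $f=H_sT_s(B)$ satisfies $f=P_s\big(Y-\frac\lambda C\ip{F_B}{f}F_B\big)$. Hence $\sqrt{\lambda p/C}\,f$ solves \eqref{eq:implicit} with $a=y$. The normalized outputs thus obey
\[
x_{r+1}=G(x_r),\qquad G(x)=\E\, g_s(x),\qquad g_s(x)=M_s(x)y .
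\]
Let $L$ be the linear map $B\mapsto x$. By \eqref{eq:T}, $T=\Phi\circ L$ for a smooth map $\Phi$ defined on $\R^N$, and $G=L\circ\Phi$. So $L$ and $\Phi$ are inverse bijections between the fixed points of $T$ and those of $G$. Since $B_{(r+1)}=\Phi(x_r)$, convergence of $x_r$ implies convergence of the weights at the same rate. It suffices to study $G$.

By \eqref{eq:energy}, every $g_s$, and hence $G$, takes its values in the ball
\[
\mathcal K=\{v:\|v\|^2\le\ip yv\}=\{v:\|v-y/2\|\le\sqrt\kappa/2\}.
\]
By Brouwer's theorem, $G$ has a fixed point $z\in\mathcal K$. Fix one, and put $q=\|z\|^2$. Averaging \eqref{eq:energy} at $x=z$, $a=y$, and using Jensen's inequality gives
\begin{equation}\label{eq:q}
q+q^2\le\ip yz\le\sqrt{\kappa q},\qquad\text{so that}\qquad q(1+q)^2\le\kappa .
\end{equation}

For a point $x$, the errors before and after one step are
\[
d=x-z,\qquad e=G(x)-z .
\]
The following scalars are used throughout:
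\begin{gather*}
n=\|d\|^2,\quad n_+=\|e\|^2,\quad u=\ip zd,\quad u_+=\ip ze,\quad c=\ip de,\\
m=\|d+e\|^2=n+n_++2c,\qquad w=\ip z{d+e}=u+u_+,\\
\tau=\ip xe=u_++c,\qquad \sigma=\tau+u=w+c .
\end{gather*}
The next inequality is the only further information about the hidden layers that the proof needs.

\begin{lemma}\label{lem:key}
For every $\kappa>0$ and every $x\in\R^N$,
\begin{equation}\label{eq:key}
\Big\|e+\frac q2d\Big\|^2+\Big(\tau+\frac u2\Big)^2\le\frac{(\ip yz-q)\,n+u^2}{4}.
\end{equation}
Equivalently, with $\nu=\ip yz-q-q^2\ge0$,
\begin{equation}\label{eq:key2}
n_++qc+\sigma\tau\le\frac{\nu n}{4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h_s=g_s(z)$, $b_s=\ip z{h_s}$ and $e_s=g_s(x)-h_s$. Then $\E h_s=z$, $\E b_s=q$ and $\E e_s=e$. Subtracting the equations \eqref{eq:implicit} for $x$ and $z$ gives
\[
e_s=Q_s\big(b_sz-\ip x{g_s(x)}x\big),\qquad\text{where}\quad \ip x{g_s(x)}=b_s+\ip d{h_s}+\ip x{e_s}.
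\]
By \eqref{eq:firm},
\[
\|e_s\|^2+b_s\ip d{e_s}+\ip x{e_s}^2+\ip d{h_s}\ip x{e_s}\le0 .
\]
Completing the squares,
\[
\Big\|e_s+\frac{b_s}2d\Big\|^2+\Big(\ip x{e_s}+\frac{\ip d{h_s}}2\Big)^2\le\frac{b_s^2\,n+\ip d{h_s}^2}{4}.
\]
By Jensen's inequality, the average of the left side is at least the left side of \eqref{eq:key}. On the right side,
\[
\E\ip d{h_s}^2=u^2+\E\ip d{h_s-z}^2\le u^2+n\big(\E\|h_s\|^2-q\big),
\]
and $\E(b_s^2+\|h_s\|^2)\le\ip yz$ by \eqref{eq:energy}. This proves \eqref{eq:key}. Expanding the squares gives \eqref{eq:key2}, and $\nu\ge0$ by \eqref{eq:q}.
\end{proof}

\subsection{Definition of the Lyapunov function}

For the rest of Section~\ref{sec:convergence}, assume that $\kappa\le4$ and $x\in\mathcal K$. Then $\|x\|\le2$, both $n$ and $n_+$ are at most $\kappa\le4$, and $q\le1$ by \eqref{eq:q}. Set
\[
\varepsilon=1-q\in[0,1],\qquad\gamma=\frac{2q}{1+q}\in[0,1].
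\]
The distance to $z$ may increase in one step. It is replaced by the quartic polynomial
\begin{equation}\label{eq:V}
V(x)=\|d\|^2+\ip zd^2+\gamma\Big(\frac12\|d\|^4-\ip zd\|d\|^2\Big)=n+u^2+\gamma\Big(\frac{n^2}2-un\Big).
\end{equation}
Since $\gamma/2\ge\gamma^2/4$, we have $V(x)\ge n+(u-\gamma n/2)^2$. Together with $u^2\le n\le4$, this gives
\begin{equation}\label{eq:equiv}
n\le V(x)\le6n .
\end{equation}
Two bounds on $\mathcal K$ are needed to show that $V$ decreases.

\begin{lemma}\label{lem:bounds}
We have $u\le1$ and $\tau<1$. If $q=1$, then $\tau\le1/2$.
\end{lemma}

\begin{proof}
First, $u=\ip zx-q\le2\sqrt q-q\le1$.

Put $X=\ip zx=u+q$. Since $\|x-y/2\|\le1$,
\begin{equation}\label{eq:X}
X\ge\tfrac12\ip yz-\sqrt q\ge-1 .
\end{equation}
Substituting $c=\tau-u_+$ and $n\le4$ in \eqref{eq:key2} gives $n_+-qu_++\tau(\tau+X)\le\nu$. As $n_+-qu_+=\|e-qz/2\|^2-q^3/4$, it follows that
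\begin{equation}\label{eq:tau}
\tau(\tau+X)\le\ip yz-q-q^2+q^3/4 .
\end{equation}
If $\tau\ge1$, the left side is at least $1+X$. Then \eqref{eq:X} and \eqref{eq:tau} give
\[
1-\sqrt q+q+q^2-q^3/4\le\tfrac12\ip yz\le\sqrt q .
\]
This says that $(1-\sqrt q)^2+q^2(1-q/4)\le0$, which is impossible for $q\in[0,1]$.

If $q=1$, then $\ip yz=2$ by \eqref{eq:q}. So $X\ge0$ and $\tau(\tau+X)\le1/4$, which forces $\tau\le1/2$.
\end{proof}

\subsection{Proof that $V$ decreases and the iteration converges}

\begin{lemma}\label{lem:descent}
The decrease $\Delta=V(x)-V(G(x))$ satisfies
\begin{equation}\label{eq:descent}
\Delta\ge\frac\varepsilon4\,n_++\frac{15}{256}\,\gamma m+2\gamma(1-\tau)\Big(\sigma-\frac w4\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
R=n-n_+-m-2\sigma\tau=-2(n_++c+\sigma\tau),\qquad \ell=\frac{n+n_+-w}{2}.
\]

\emph{Step 1: an identity for $\Delta$.} Since $u=\sigma-\tau$, the quadratic part of $V$ decreases by
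\begin{equation}\label{eq:D0}
\Delta_0=(n+u^2)-(n_++u_+^2)=R+m+\sigma^2+\tau^2-u_+^2 .
\end{equation}
The expression multiplied by $\gamma$ in \eqref{eq:V} decreases by
\begin{align*}
\Delta_1&=\frac{n^2-n_+^2}{2}-(un-u_+n_+)=\ell\,(n-n_+)-\frac{u-u_+}2\,(n+n_+)\\
&=\ell\,(R+m+2\sigma\tau)-\frac{u-u_+}{2}\,(m-2c).
\end{align*}
Add the two expressions, and use
\begin{gather*}
\ell-\frac{u-u_+}2=\frac{n+n_+}2-u,\qquad 2\ell\sigma\tau=\big(m-(2\sigma-w)\big)\sigma\tau,\\
\sigma^2+\tau^2-u_+^2+(u-u_+)c=\sigma^2+c\sigma=\sigma(2\sigma-w).
\end{gather*}
The result is
\begin{equation}\label{eq:D01}
\Delta_0+\Delta_1=(1+\ell)R+m\Big(1-u+\frac{n+n_+}2+\sigma\tau\Big)+(1-\tau)\,\sigma(2\sigma-w).
\end{equation}
Since $\Delta=(1-\gamma)\Delta_0+\gamma(\Delta_0+\Delta_1)$, Eqs.~\eqref{eq:D0} and \eqref{eq:D01} give
\begin{equation}\label{eq:identity}
\begin{split}
\Delta={}&(1+\gamma\ell)R+m\Big[1+\gamma\Big(\frac{n+n_+}2-u+\sigma\tau\Big)\Big]\\
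&+(1-\gamma)(\sigma^2+\tau^2-u_+^2)+\gamma(1-\tau)\,\sigma(2\sigma-w).
\end{split}
\end{equation}

\emph{Step 2: bounds for the terms.} Since $\ip yz\le2\sqrt q\le1+q$, we have $\nu\le1-q^2\le2\varepsilon$. Then \eqref{eq:key2} gives $n_++c+\sigma\tau\le\varepsilon(c+n/2)$, that is,
\[
R\ge\varepsilon\,(n_+-m).
\]
Also $2\ell=\|d-z/2\|^2+\|e-z/2\|^2-q/2$, so $1+\gamma\ell\ge1-\gamma q/4>0$. By the Cauchy--Schwarz inequality,
\[
\sigma^2+\tau^2-u_+^2\ge-qn_+,\qquad
\sigma(2\sigma-w)=2\Big(\sigma-\frac w4\Big)^2-\frac{w^2}8\ge2\Big(\sigma-\frac w4\Big)^2-\frac{qm}8 .
\]
Because $1-\tau>0$ by Lemma~\ref{lem:bounds}, all these bounds can be inserted in \eqref{eq:identity}. Collecting the terms in $m$, and using $1-\varepsilon=\gamma(1-\varepsilon/2)$, we obtain
\begin{equation}\label{eq:collected}
\Delta\ge\big[\varepsilon(1+\gamma\ell)-(1-\gamma)q\big]\,n_++\gamma\,\Gamma\, m+2\gamma(1-\tau)\Big(\sigma-\frac w4\Big)^2,
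\end{equation}
where
\[
\Gamma=1-\frac\varepsilon2-u+\frac{q(n+n_+)}2+\frac{\varepsilon(u+u_+)}2+\tau(\tau+u)-\frac{q(1-\tau)}8 .
\]

\emph{Step 3: the two coefficients.} As $1-\gamma=\varepsilon/(1+q)$, the coefficient of $n_+$ in \eqref{eq:collected} is at least
\[
\varepsilon\Big(1-\frac{q^2}{2(1+q)}-\frac q{1+q}\Big)=\varepsilon\,\frac{2-q^2}{2(1+q)}\ge\frac\varepsilon4 .
\]
For $\Gamma$, use
\[
q(n+n_+)\ge u^2+u_+^2,\qquad \frac{u_+^2+\varepsilon u_+}2\ge-\frac{\varepsilon^2}8,\qquad
\tau^2+\Big(u+\frac q8\Big)\tau\ge-\frac14\Big(u+\frac q8\Big)^2 .
\]
These give
\[
\Gamma\ge\psi(u):=\Big(1-\frac\varepsilon2\Big)(1-u)+\frac{u^2}2-\frac{\varepsilon^2+q}8-\frac14\Big(u+\frac q8\Big)^2 .
\]
The derivative of $\psi$ is $-1+\varepsilon/2+u/2-q/16$, which is nonpositive for $u\le1$. Since $u\le1$ by Lemma~\ref{lem:bounds}, and $\varepsilon^2+q\le1$,
\[
\Gamma\ge\psi(1)\ge\frac12-\frac18-\frac{81}{256}=\frac{15}{256}.\qedhere
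\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any initial point, $x_r\in\mathcal K$ for all $r\ge1$. Put $V_r=V(x_r)$. By \eqref{eq:equiv}, $V_1\le6\kappa$. All the terms on the right of \eqref{eq:descent} are nonnegative, and the first one gives $V_r\ge(1+\varepsilon/24)V_{r+1}$. By \eqref{eq:q},
\[
4-\kappa\le4-q(1+q)^2=(1-q)(4+3q+q^2)\le8\varepsilon .
\]
Since $\|F_{(r)}-F_{\Phi(z)}\|^2=p^2\|Y\|^2\|x_r-z\|^2/\kappa$, this proves \eqref{eq:rate} with $B^*=\Phi(z)$. It also proves geometric convergence whenever $q<1$.

It remains to treat $q=1$, which forces $\kappa=4$. Now $\gamma=1$ and $\tau\le1/2$, so $\Delta\ge\frac{15}{256}m+(\sigma-w/4)^2$. Using $\|e\|\le2$ and $|w|\le\sqrt m$,
\[
n_+=\ip e{d+e}-c=\ip e{d+e}+\frac{3w}4-\Big(\sigma-\frac w4\Big)\le3\sqrt m+\Big|\sigma-\frac w4\Big| .
\]
By the Cauchy--Schwarz inequality, $n_+^2\le(9\cdot256/15+1)\Delta\le155\,\Delta$. Hence $V_r-V_{r+1}\ge\eta V_{r+1}^2$ with $\eta=1/(36\cdot155)$. As long as $V_{r+1}>0$,
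\[
\frac1{V_{r+1}}-\frac1{V_r}\ge\frac{\eta}{1+\eta V_{r+1}}\ge\frac\eta{1+24\eta}.
\]
Thus $V_r=O(1/r)$ and $\|x_r-z\|=O(r^{-1/2})$.

In both cases every orbit tends to $z$, so there is no other fixed point. The last assertion follows from $p<1$ and $\|Y\|^2=N_j$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Sharpness of the $\lambda$ condition}

Let $\hat y=Y/\|Y\|$, and define the misfit of the base learners by
\[
\delta=1-\E\ip{\hat y}{Q_s\hat y}=1-\frac{\E\ip Y{P_sY}}{p\,\|Y\|^2}\in[0,1].
\]
It vanishes exactly when $P_sY=pY$ for all $s$. This happens, for any labels and any $S$, when all $H_s$ equal $\alpha I$ or all equal the single column $\alpha Y$, with $\alpha\neq0$. Small misfit is a much less special situation. If $Y$ lies in the range of every $H_s$, for instance when these matrices have rank $N$, then $\delta\to0$ as $C\to\infty$.

\begin{theorem}\label{thm:sharp}
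\leavevmode
\begin{enumerate}
\item[(a)] Let $\delta=0$ and $B_{(0)}=0$. If $\kappa>4$, NCELM does not converge:
\[
F_{(2r)}\to\frac{1-\sqrt{1-4/\kappa}}2\;pY,\qquad F_{(2r+1)}\to\frac{1+\sqrt{1-4/\kappa}}2\;pY .
\]
If $\kappa=4$, then $\|F_{(2r)}-F^*\|\sim\frac12p\|Y\|\,r^{-1/2}$.
\item[(b)] For every $\kappa>4$ there is $\delta_0>0$, depending only on $\kappa$, with the following property. In every NCELM problem with this value of $\kappa$ and with $\delta\le\delta_0$, the Jacobian of $T$ has spectral radius greater than $1$ at every fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_*>0$ be the solution of $t+t^3=\sqrt\kappa$. Then $t_*>1$ exactly when $\kappa>4$.

(a) Since $Q_s\hat y=\hat y$, we have $G(t\hat y)=\varphi(t)\hat y$ with $\varphi(t)=\sqrt\kappa/(1+t^2)$. So $x_r=t_r\hat y$ and $F_{(r)}=t_r\,pY/\sqrt\kappa$, where $t_0=0$ and $t_{r+1}=\varphi(t_r)$. The map $\varphi\circ\varphi$ is strictly increasing on $[0,\infty)$, and
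\begin{equation}\label{eq:phi2}
\varphi(\varphi(t))-t=-\frac{(t^3+t-\sqrt\kappa)(t^2-\sqrt\kappa\,t+1)}{(1+t^2)^2+\kappa}.
\end{equation}
For $\kappa\ge4$ its fixed points are $t_*$ and $t_\pm=(\sqrt\kappa\pm\sqrt{\kappa-4})/2$, and $t_-\le1$ is the smallest. Hence $t_{2r}$ increases to $t_-$, and $t_{2r+1}\to\varphi(t_-)=t_+$.

For $\kappa=4$, put $\xi_r=1-t_{2r}>0$. Then $\xi_r\to0$, and \eqref{eq:phi2} gives $\xi_{r+1}=\xi_r-\xi_r^3/2+O(\xi_r^4)$. Thus $\xi_{r+1}^{-2}-\xi_r^{-2}\to1$, and $\xi_r\sim r^{-1/2}$.

(b) All implied constants below depend only on $\kappa$. Put $\zeta_s=(I-Q_s)\hat y$. Since $0\preceq I-Q_s\preceq I$, we have $\E\|\zeta_s\|^2\le\delta$, so $\E\|\zeta_s\|\le\sqrt\delta$. Let $z=t\hat y+v$, with $v\perp\hat y$, be any fixed point of $G$. As $z\in\mathcal K$, we have $t\ge0$ and $\|z\|\le\sqrt\kappa$. Set
\[
q_s=\ip z{Q_sz},\qquad b_s=\ip z{g_s(z)}=\frac{\ip z{Q_sy}}{1+q_s}=\frac{\sqrt\kappa\,(t-\ip z{\zeta_s})}{1+q_s}.
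\]
Then $|b_s|\le\kappa$, $b_s\ge-\kappa\|\zeta_s\|$ and $\E b_s=\|z\|^2$. By \eqref{eq:implicit}, the fixed-point equation reads
\[
t\hat y+v=\E\big[(\sqrt\kappa-b_st)(\hat y-\zeta_s)-b_sQ_sv\big].
\]
Its inner product with $v$, together with the lower bound on $b_s$, gives $\|v\|^2\le O(\sqrt\delta)\|v\|$. So $\|v\|=O(\sqrt\delta)$. Its inner product with $\hat y$ then gives $t+t^3=\sqrt\kappa+O(\sqrt\delta)$. Therefore
\[
t=t_*+O(\sqrt\delta),\qquad \E|q_s-t_*^2|=O(\sqrt\delta),
\]
and $z\ne0$ for small $\delta$.

Differentiation of \eqref{eq:implicit} with $a=y$ gives the Jacobian
\begin{equation}\label{eq:jac}
\mathrm Dg_s(x)=-M_s(x)\big(\ip x{g_s(x)}I+x\,g_s(x)'\big).
\end{equation}
Writing $M_s=M_s(z)$, the matrix $A=\mathrm DG(z)$ equals $-\E[b_sM_s+M_szy'M_s]$. Since $M_sz=Q_sz/(1+q_s)$,
\[
\|A\|\ge-\frac{\ip z{Az}}{\|z\|^2}=\frac2{\|z\|^2}\,\E\frac{b_sq_s}{1+q_s}=\frac{2t_*^2}{1+t_*^2}+O(\sqrt\delta).
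\]
Moreover, $A-A'=-\E M_s(vy'-yv')M_s$ has Frobenius norm $\|A-A'\|_{\mathrm F}=O(\sqrt\delta)$.

To pass from the norm to the spectral radius $\rho(A)$, we use a standard argument for nearly Hermitian matrices (cf.\ \cite{Kahan1975}). Write a complex Schur form of $A$ as $\Lambda+U$, with $\Lambda$ diagonal and $U$ strictly upper triangular. Then $2\|U\|_{\mathrm F}^2\le\|A-A'\|_{\mathrm F}^2$, and so
\[
\rho(A)=\|\Lambda\|\ge\|A\|-\|U\|_{\mathrm F}\ge\frac{2t_*^2}{1+t_*^2}-O(\sqrt\delta).
\]
This exceeds $1$ for small $\delta$, because $t_*>1$. Finally, the Jacobians of $G=L\circ\Phi$ and $T=\Phi\circ L$ at corresponding fixed points have the same nonzero eigenvalues.
\end{proof}

For $H_s=\alpha I$, $p$ tends to $1$ as $\alpha\to\infty$. Hence, for every set of labels, every $C$ and every $S$, NCELM converges for all choices of hidden layers \emph{if and only if} $\lambda\le4C/\max_jN_j$.

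It was suggested in \cite{Perales2021} that a large $\lambda$ can be reached by starting with a smaller one. When $\delta=0$, the outputs remain positive multiples of $Y$ under any such schedule. Once $\lambda$ is held at a value with $\kappa>4$, the signs in \eqref{eq:phi2} show that the orbit tends to the cycle, unless it lies exactly at $t_*$.

\subsection{Range of the contraction argument}

The Banach theorem, applied to the ensemble output with the Euclidean distance, covers only part of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lip}
The Lipschitz constant of $G$ on $\R^N$ is at most $\sqrt{27\kappa/64}$, with equality when $\delta=0$.
\end{proposition}

\begin{proof}
Let $a$ be a unit vector, $v=M_s(x)a$ and $g=g_s(x)$. By \eqref{eq:jac},
\[
\|\mathrm Dg_s(x)'a\|\le|\ip xg|\,\|v\|+|\ip xv|\,\|g\| .
\]
Write the pairs $(\|v\|,|\ip xv|)$ and $(\|g\|,|\ip xg|)$ in polar form, with angles $\alpha_1,\alpha_2\in[0,\pi/2]$. By \eqref{eq:energy}, their radii are at most $\cos\alpha_1$ and $\sqrt\kappa\cos\alpha_2$. The right side is thus at most $\sqrt\kappa\cos\alpha_1\cos\alpha_2\sin(\alpha_1+\alpha_2)$. The three trigonometric factors are the sines of three nonnegative angles with sum $\pi$, so their product is at most $3\sqrt3/8$. Averaging over $s$ proves the bound. When $\delta=0$ it is attained, since the slope of $\varphi$ at $1/\sqrt3$ is $-3\sqrt{3\kappa}/8$.
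\end{proof}

\subsection{Damped iteration beyond the threshold}

Averaging successive iterates, as in Mann's method \cite{Mann1953}, preserves the fixed points and needs no additional linear solve. Lemma~\ref{lem:key} shows that it enlarges the guaranteed range of $\lambda$ almost nineteen times.

\begin{theorem}\label{thm:damped}
Let $\kappa<2048/27$ and $0<\theta\le1/3$. Then $T$ has exactly one fixed point, and
\[
B_{(r+1)}=(1-\theta)B_{(r)}+\theta\,T(B_{(r)})
\]
converges to it geometrically from every initial point. With $\omega=(27\kappa/2048)^{1/4}<1$,
\[
\|F_{(r+1)}-F^*\|\le\big(1-\theta(1-\omega)\big)\|F_{(r)}-F^*\| .
\]
\end{theorem}

\begin{proof}
The inequality of arithmetic and geometric means, applied to $\frac23,\frac23,\frac23,q$, gives $(2+q)^4\ge2048q/27$. From \eqref{eq:key}, $u^2\le qn$ and \eqref{eq:q},
\[
\Big\|e+\frac q2d\Big\|\le\frac12(\kappa q)^{1/4}\|d\|\le\omega\Big(1+\frac q2\Big)\|d\| .
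\]
As $\kappa<100$, Eq.~\eqref{eq:q} gives $q<4$, so $\theta(1+q/2)\le1$. After a damped step, the error is
\[
(1-\theta)d+\theta e=\Big(1-\theta\Big(1+\frac q2\Big)\Big)d+\theta\Big(e+\frac q2d\Big).
\]
Its norm is at most $\big(1-\theta(1+q/2)(1-\omega)\big)\|d\|$. This proves the stated estimate, and with it uniqueness. Then $T(B_{(r)})=\Phi(x_r)$ tends to $B^*$ geometrically. So does $B_{(r)}$, because $B_{(r+1)}-B^*=(1-\theta)(B_{(r)}-B^*)+\theta(T(B_{(r)})-B^*)$.
\end{proof}

\subsection{Examples}

\paragraph{A benchmark.} The experiment in \cite{Perales2021} uses the \emph{qsar-biodegradation} data, whose larger class has $699$ patterns, with $C=1$ and $\lambda\le10^{-4}$. With 1-of-$J$ targets, Theorem~\ref{thm:main} guarantees convergence up to $\lambda=4/699\approx5.7\cdot10^{-3}$, for every draw of the hidden layers. Theorem~\ref{thm:damped} covers $\lambda\le0.108$. For $\lambda\le10^{-4}$, Proposition~\ref{prop:lip} shows that each step multiplies the output error by less than $0.18$.

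\paragraph{A cycle.} Take two patterns, $Y=(1,0)'$, $H_s=I$, $C=1$ and $\lambda=50$. Then $p=1/2$ and $\kappa=25/4$. By Theorem~\ref{thm:sharp}(a), the outputs approach the cycle formed by $(0.1,0)'$ and $(0.4,0)'$.

\paragraph{Several fixed points.} Some bound on $\kappa$ is needed in Theorem~\ref{thm:damped}, whatever the damping. Let $N=S=2$ and $D=C=1$, and let $H_1,H_2\in\R^2$ be unit vectors with $\ip{H_1}{H_2}=-1/2$. Then $Q_s=H_sH_s'$ and $g_s(x)=\ip{H_s}yH_s/(1+a_s^2)$, where $a_s=\ip{H_s}x$. The equation $G(x)=x$ becomes
\[
(2a_1+a_2)(1+a_1^2)=\tfrac34\ip{H_1}y,\qquad(a_1+2a_2)(1+a_2^2)=\tfrac34\ip{H_2}y .
\]
Choose $y$ so that the right sides are $2020$ and $20$. After a rotation of the plane, this $y$ arises from $Y=(1,0)'$ and a suitable $\lambda$. For each $a_2\in[-6,0]$, the first equation has a unique solution $a_1\in[10,12]$, which depends continuously on $a_2$. Along this curve, the left side of the second equation is at most $0$ at $a_2=-6$, at least $30$ at $a_2=-2$, and equal to $10$ at $a_2=0$. It takes the value $20$ at least twice, so NCELM has at least two fixed points.

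\section{Conclusions}
\label{sec:conclusions}

NCELM converges globally whenever $\lambda p^3\|Y\|^2\le4C$, for any number of base learners and any hidden layers. The constant $4$ and the order of convergence at the threshold are optimal. Above the threshold, ensembles that fit their targets closely enough have no stable fixed point, and for large $\lambda$ even uniqueness can fail. In practice, the rule $\lambda\le4C/\max_jN_j$ can be imposed before the hidden layers are drawn, and damping allows a wider search.

Two questions are not settled here. A particular ensemble with a large misfit may converge beyond $\kappa=4$, and its individual threshold is not determined. The constant $2048/27$ for the damped iteration is not claimed to be optimal.

\end{document}
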